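# Depth Lower Bounds for Layer-wise Adaptive Generalized Pagerank Networks with Clipped ReLU

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the statistical cost of learning $K$ generalized Pagerank coefficients at each of the $L$ layers of AdaGPR. Let $n=\min\{L,1/\alpha\}$, where $\alpha$ is the initial residual weight, and let $Q=1/M+1/U$ for $M$ training and $U$ test nodes. For unit $\ell_1$ weight bounds, $q$ bounded features and undirected graphs of bounded degree ratio, we show that the transductive Rademacher complexity is $O(\sqrt{Q(n+\log q)})$ for every $K$. Our main result is that no bound independent of $K$ can improve the factor $\sqrt n$. We use the clipped ReLU, one channel, constant features and weights frozen at one, and construct graphs on which the complexity is $\Omega(n^\gamma\sqrt Q)$ whenever $M,U\ge 2n$. We obtain $\gamma=1/2$ when $K$ and the graph are exponential in $n$, and $\gamma=1/2-\varepsilon$ when they are polynomial. Already for $K=3$, we obtain a small positive constant $\gamma$.

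## 1 Introduction

Deep graph convolution networks usually fix their graph filter in advance. Wimalawarne and Suzuki (2021) proposed AdaGPR, which instead learns a generalized Pagerank (GPR) at every layer of a GCNII network (Chen et al., 2020). They bounded its Rademacher complexity by products of spectral sums, with one factor per layer.

That bound treats the GPR coefficients as predefined, so it leaves out the step that distinguishes AdaGPR from GCNII. One might expect this step to cost very little. The filters are commuting contractions, and a product of GPRs is again a GPR. Without activations, $L$ learned filters therefore collapse into one, which suggests that a better analysis could remove the depth altogether.

In this paper we show that this is impossible under the assumptions of their analysis. We take a network with one channel, the clipped ReLU and no trainable weights. Its only freedom is the number of propagation steps at each layer. We construct connected undirected graphs on which its complexity grows as a power of the effective depth $n=\min\{L,1/\alpha\}$. The exponent is small but positive for three coefficients per layer. It approaches $1/2$ for polynomially many coefficients and equals $1/2$ for exponentially many. The same growth appears in the generalization gap of empirical risk minimization on random labels.

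We also prove an upper bound for networks of any width, with both weights and coefficients learned. For unit weight bounds it grows as $\sqrt n$ and does not depend on $K$. Hence $1/2$ is the exact worst-case exponent when $K$ is unrestricted.

## 2 Review

We first fix notation. Let $G$ be a simple undirected graph with $N$ nodes and adjacency matrix $A$. Let $\hat d_v$ be the degree of $v$ plus one, and put
$$\hat D=\operatorname{diag}(\hat d_v),\qquad \tilde A=\hat D^{-1/2}(A+I_N)\hat D^{-1/2},\qquad \Delta=\hat d_{\max}/\hat d_{\min}.$$
We call $\Delta$ the degree ratio. A probability vector $\mu\in[0,1]^K$ defines the GPR $\tilde A(\mu)=\sum_{k=0}^{K-1}\mu_k\tilde A^k$.

Given features $X\in\mathbb R^{N\times q}$ and $\alpha\in(0,1)$, AdaGPR with unscaled weights is
$$H^{(0)}=\sigma(XW^{(0)}),\qquad H^{(l)}=\sigma\Big(\big((1-\alpha)\tilde A(\mu^{(l)})H^{(l-1)}+\alpha H^{(0)}\big)W^{(l)}\Big).\tag{1}$$
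The activation $\sigma$ is 1-Lipschitz with $\sigma(0)=0$. Each column of $W^{(l)}$ has $\ell_1$ norm at most $B^{(l)}>0$, and $H^{(L)}$ has one column. We write $\mathcal F\subset\mathbb R^N$ for the set of outputs as both the weights and the coefficients vary.

For a split $N=M+U$, put $Q=1/M+1/U$ and $p_0=MU/N^2$, so that $p_0NQ=1$. The transductive Rademacher complexity (El-Yaniv and Pechyony, 2009) is
$$\mathcal R(\mathcal V,p_0)=Q\,\mathbb E\sup_{f\in\mathcal V}\langle\epsilon,f\rangle .$$
The $\epsilon_v$ are independent, equal $1$ and $-1$ with probability $p_0$ each, and vanish otherwise.

Wimalawarne and Suzuki (2021, Theorem 1) bound this quantity for fixed coefficients and bounded $\sigma$, naming the clipped ReLU as an example. Each layer contributes a factor $2(1-\alpha)B^{(l)}\sum_{i,k}\mu^{(l)}_k|\lambda_i|^k$, where $\lambda_i$ are the eigenvalues of $\tilde A$. Esser et al. (2021) also treat a fixed diffusion operator. Lv (2021) gives upper and lower bounds for one hidden layer.

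The closest later work is Martirosyan et al. (2026), who allow learned filters at every layer. They constrain the spectral norms of the weights and the Euclidean norms of the coefficients. In the monomial basis their bounds contain $K^{L/2}$. For features of order one, their bound decays with $N$ only when the network is linear.

For feedforward networks with $\ell_1$ constraints, Golowich et al. (2018) obtain a factor $\sqrt L$ by peeling layers inside an exponential moment. Nakhleh and Nowak (2026) extend this approach. Our upper bound combines that peeling with the martingale argument of Rota (1962) for the maximal inequality of Stein (1961). We know of no earlier lower bound for graph networks that grows with depth while all weight norms stay equal to one.

## 3 Proposed Construction

We specialize (1) to one channel, $X=\mathbf 1$, $W^{(l)}=1$ and $\sigma(t)=\min\{\max\{t,0\},1\}$. Each $\mu^{(l)}$ is a vertex of the simplex. The network becomes
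$$x_0=\mathbf 1,\qquad x_l=\sigma\big((1-\alpha)\tilde A^{k_l}x_{l-1}+\alpha\mathbf 1\big),\qquad k_l\in\{0,\dots,K-1\}.\tag{2}$$
We write $\mathcal F_1$ for its set of outputs. The sparsemax parametrization of AdaGPR attains these coefficients exactly. The identity mapping of GCNII leaves the weight $1$ unchanged.

After rescaling by the degrees, $\tilde A$ is a random walk and $\sigma$ imposes a cap that depends on the node. For small $\alpha$, (2) is thus close to the recursion of an optimal stopping problem in which the $k_l$ select the permitted stopping times. We design a graph that remembers many of these selections in different groups of nodes.

Each group contains a capped core, a source with a high value and a sink with a low value. The source first pushes the core above its cap. On a longer time scale, the sink pulls both below the cap. Clipping between these two events removes mass, and later clipping does not erase the loss. With $r$ separated time scales we can store $r$ bits, but the propagation lengths are exponential in $r$.

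### 3.1 Reducing the Number of Coefficients

To shorten the propagation, we replace the core by a faster copy of the whole device and repeat this $J$ times. A burst of clipping steps resets each inner sink before it is used. This stores $r^J$ bits in time $2^{O(rJ)}$ and loses only a constant factor in signal per level.

To reach $K=3$, we make the walk bipartite and put all the low caps on one side. The relevant signal meets them only at odd times. A run of layers with $k_l=2$ can then imitate one long propagation.

## 4 Theoretical Analysis

We begin with the lower bound. Recall that $n=\min\{L,1/\alpha\}$.

**Theorem 1.** *There is a universal constant $\gamma_0>0$ with the following property. For each row of the table there are constants $c,C>0$, universal in (i) and (iii) and depending only on $\varepsilon\in(0,1/2)$ in (ii), such that the statements below hold whenever $n\ge C$.*

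| Case | Coefficients | Exponent $\gamma$ | Nodes |
|---|---|---|---|
| (i) | $K\ge3$ | $\gamma_0$ | $4n\le N\le n^C$ |
| (ii) | $K\ge n^C$ | $1/2-\varepsilon$ | $4n\le N\le n^C$ |
| (iii) | $K\ge2^n$ | $1/2$ | $4n\le N\le 2^{Cn}$ |

*There is a connected simple graph with $\Delta\le5$ on which, for every split with $M,U\ge2n$,*
$$\mathcal R(\mathcal F_1,p_0)\ge c\,n^\gamma\sqrt Q .$$
*Moreover, let the labels be independent uniform signs and let the training set be a uniformly random set of $M$ nodes. Then every minimizer of the training hinge loss over $\mathcal F_1$, selected using only the training labels, satisfies*
$$\mathbb E[\text{test loss}-\text{training loss}]\ge c\,n^\gamma/\sqrt M .$$

For the upper bound, set $\Lambda_0=B^{(0)}$, $\ell_0=0$ and
$$\Lambda_l=B^{(l)}\big((1-\alpha)\Lambda_{l-1}+\alpha\Lambda_0\big),\qquad a_l=\frac{(1-\alpha)B^{(l)}\Lambda_{l-1}}{\Lambda_l},\qquad \ell_l=1+a_l\ell_{l-1}.$$
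Here $\Lambda_L$ is the usual product of norms, adjusted for the residual connection. We always have $\ell_L\le L$. If every $B^{(l)}=1$, then $\Lambda_L=1$ and $\ell_L\le n$.

**Theorem 2.** *For every undirected graph, every width and every $K$,*
$$\mathcal R(\mathcal F,p_0)\le \Lambda_L\sqrt{\log(2q)+3\ell_L}\;\min\Big\{2Q\max_c\|X_{\cdot c}\|_2,\ \ 6\Delta\sqrt Q\,\max_{v,c}|X_{vc}|\Big\}.$$

For unit weight bounds, one feature in $[-1,1]$ and $\Delta\le5$, Theorem 2 gives $60\sqrt{nQ}$. Theorem 1(iii) matches this up to a constant, including when $M\ll N$. If the weight bounds may differ between layers, the lower bound does not need a small $\alpha$.

**Corollary 1.** *For every $\alpha\in(0,1)$ and $L\ge2$, there are weight bounds with $\Lambda_L=1$ for which the Rademacher lower bounds of Theorem 1 hold for $\mathcal F$ with $n=L-1$, using the clipped ReLU and $X=\mathbf 1$.*

The proofs are in the appendices.

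The growth comes from choosing coefficients separately at each layer. With predefined coefficients, (2) is a single function and has complexity zero. With $K=3$ and one learned $\mu$ shared by all layers, the output is $L\sqrt N$-Lipschitz in $\mu$, from $\ell_1$ to $\ell_2$. A net of mesh $1/(LN)$ and Massart's finite class lemma then give $O(\sqrt{Q\log(LN)})$. On the graphs of case (i) with $\alpha=1/L$, layer-wise learning therefore raises the depth factor from $O(\sqrt{\log L})$ to a power of $L$.

## 5 Conclusions

For unit weight bounds and unrestricted $K$, we showed that the worst-case cost of learning a GPR at every layer is of order $\sqrt{\min\{L,1/\alpha\}}$. With the clipped ReLU, three coefficients per layer already rule out a polylogarithmic dependence on this effective depth.

The exponent $\gamma_0$ from our proof is extremely small, and we do not determine the best exponent for fixed $K$. The lower bounds use specially designed graphs and rely on clipping. They make no claim about the unclipped ReLU or the sigmoid.

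## Appendix A: Proofs of the Lower Bounds

Fix integers $r\ge2$ and $J\ge1$, and put
$$g=300,\qquad \Gamma=5gr,\qquad D=r^J,\qquad \delta=\tfrac12\,80^{-J}.$$
We first analyse an auxiliary process and then realize it by the network (2).

### A.1 The Schedule and the Process

A schedule is a sequence of rounds, each either *clipped* or *free*. We build it from blocks, writing $T_j$ for the length of a $j$-block.

A $0$-block is a single round, called a *slot*. For $j\ge1$ and $k\ge0$, let $\tau_{j,k}=g^{2k}\Gamma T_{j-1}$. A $j$-block consists of:

1. a *burst* of $4gr\Gamma^{j-1}$ clipped rounds;
2. for $k=1,\dots,r$ in turn, a *pause* of $\tau_{j,k}$ free rounds followed by a $(j-1)$-block.

The full schedule is a $J$-block, of length $T=T_J$. Its slots have addresses $i=(i_1,\dots,i_J)\in[r]^J$, where $i_j$ selects a sub-block of a $j$-block. Given $s\in\{0,1\}^{[r]^J}$, slot $i$ is clipped exactly when $s_i=1$.

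By induction, a $j$-block has at most $\Gamma^j$ clipped rounds, and $T_j\ge\Gamma T_{j-1}\ge\Gamma^j$. Its burst and sub-blocks together take at most $\tau_{j,0}$ rounds. Hence at most $2\tau_{j,k-1}$ of its rounds precede pause $k$. Likewise $T_j\le2\tau_{j,r}$, which gives
$$T\le(2g^{2r}\Gamma)^J.\tag{3}$$

For each address $i$ we define a process on the states $0,\dots,2J$. The states have masses $m_0=4^{-J}$ and $m_v=2^{v-1}4^{-J}$ for $v\ge1$, which sum to one. All means below use these masses.

Let $I_l=\{0,\dots,l\}$. The operator $E_l$ replaces the coordinates in $I_l$ by their mean and fixes the others. At level $j$ we call $I_{2j-2}$ the *core*, $2j-1$ the *source* and $2j$ the *sink*. Their masses are in the ratio $1:1:2$.

Let $\phi(z)=(z+3)/10$. For $1\le j\le J$, define rates $\rho$, strengths $\kappa$ and floors $\theta$ by
$$\rho_{2j-1}=\frac g{\tau_{j,i_j}},\qquad \rho_{2j}=\frac g{\tau_{j,i_j+1}},\qquad \kappa_{2j-1}=\kappa_{2j}=\frac1{4r\Gamma^{j-1}},$$
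$$\theta_{2j-1}=\phi^{J-j}(0),\qquad\theta_{2j}=\phi^{J-j}(1).$$
Powers of $\phi$ denote iterates. Also set $\kappa_0=1/2$ and $\theta_0=\phi^J(1)$. The rates satisfy
$$\rho_{2j}\le\rho_{2j-1}\le\frac1{g\Gamma T_{j-1}}\quad(j\ge1),\qquad\sum_{l>2j}\rho_l\le\frac1{4T_j}\quad(j\ge0).\tag{4}$$

Let $\chi_t$ indicate that round $t$ is clipped. The process starts at $y_0=0$ and follows
$$y_t(v)=y_{t-1}(v)+\sum_{l=1}^{2J}\rho_l\,(E_ly_{t-1}-y_{t-1})(v)+\chi_t\kappa_v\big(\theta_v-y_{t-1}(v)\big)_+ .\tag{5}$$

By (4), $y_t(v)$ is a fixed convex combination of coordinates of $y_{t-1}$ and of $\max\{y_{t-1}(v),\theta_v\}$, the latter with weight $\chi_t\kappa_v$. Thus each round preserves order and is nonexpansive in the sup norm. It decreases neither the minimum nor the mean. These properties persist if some rates are set to zero. In particular, errors introduced in different rounds at most add up.

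### A.2 The Influence of One Slot

Fix $i$, and call the $j$-block containing slot $i$ the *target $j$-block*.

**Lemma 1.** *For every $s$, the process with address $i$ has the following properties.*

*(a) Just before slot $i$, we have $y(0)\le\theta_0-10^{-J}$.*

*(b) Let $j\ge1$. Just before any clipped round of the target $j$-block that follows the target $(j-1)$-block, we have $y(v)\ge\theta_v$ for all $v\le2j-1$.*

*Proof.* During the target $j$-block, let $z=\phi^{-(J-j)}(y)$, restricted to $I_{2j}$. This change of units preserves the form of (5). For $j\ge1$, the source now has floor $0$, the sink has floor $1$, and the floors of the core lie in $[0.3,0.4]$.

We prove the following statement by downward induction on $j$.

> $(P_j)$: At the start of the target $j$-block, all coordinates of $z$ lie in $[-4,0]$. During this block, $z$ follows (5) with only the terms $l\le2j$, up to an error of sup norm at most $1/(gT_j)$ per round.

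The statement $(P_J)$ is immediate. Assume $(P_j)$ with $j\ge1$, and write $k=i_j$. Let $z^\circ$ have the same starting point as $z$ and no errors. Throughout the block, $z^\circ$ has coordinates in $[-4,1]$ and $\|z-z^\circ\|_\infty\le1/g$.

*Before pause $k$.* Setting $\rho_{2j-1}=\rho_{2j}=0$ changes $z^\circ$ by at most $10\rho_{2j-1}\cdot2\tau_{j,k-1}=20/g$. In the resulting process the core, source and sink evolve separately. The core stays at most $0.4$, and the source stays at most $0$.

The burst has $g/\kappa_{2j}$ rounds, and $\kappa_v\ge\kappa_{2j}$ on $I_{2j}$. From the end of the burst onward, the core and source are therefore at least $-4e^{-g}$, and the sink is at least $1-5e^{-g}$. Hence, at the start of pause $k$,
$$-\frac{21}g\le\operatorname{mean}_{I_{2j-1}}z^\circ\le0.2+\frac{21}g,\qquad \operatorname{mean}_{I_{2j}}z^\circ\ge0.5-\frac{21}g.\tag{6}$$

*During pause $k$.* Setting $\rho_{2j}=0$ changes $z^\circ$ by at most $5\rho_{2j}\tau_{j,k}=5/g$. Each remaining update preserves the mean on $I_{2j-1}$ and contracts the sup distance to that mean by the factor $1-\rho_{2j-1}$. By the end of the pause this distance is at most $5e^{-g}\le1/g$. The coordinates of $z$ on $I_{2j-1}$ then lie in
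$$[-28/g,\ 0.2+28/g]\subset[-0.1,0.3].$$
Applying $\phi^{-1}(z)=10z-3$ gives the starting condition of $(P_{j-1})$.

Any two coordinates of $z$ differ by at most $6$. On the core, dropping the terms $l=2j-1,2j$ and changing units therefore gives an error per round of at most
$$10\Big(\frac1{gT_j}+12\rho_{2j-1}\Big)\le\frac{130}{g\Gamma T_{j-1}}\le\frac1{gT_{j-1}}.$$
This proves $(P_{j-1})$.

*After sub-block $k$.* If $k=r$, part (b) is vacuous. Otherwise pause $k+1$ comes next. The mean of $z^\circ$ on $I_{2j}$ has not decreased since (6). The pause contracts the sup distance to this mean by $(1-\rho_{2j})^{\tau_{j,k+1}}\le e^{-g}$. Since the minimum never decreases, $z^\circ\ge0.5-22/g$ for the rest of the block. Thus $z\ge0.4$, which is at least every floor in the core and source. This proves (b).

Finally, $(P_0)$ gives $y(0)\le\phi^J(0)=\theta_0-10^{-J}$, which is (a). ∎

**Lemma 2.** *Fix all bits except $s_i$. Let $y$ and $y'$ be the processes with address $i$ for $s_i=0$ and $s_i=1$. Then $\sum_vm_v\big(y'_T(v)-y_T(v)\big)\ge\delta$.*

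*Proof.* Put $\xi=y'-y$, which is nonnegative by order preservation. By Lemma 1(a), $m_0\xi(0)\ge\frac12 4^{-J}10^{-J}$ just after slot $i$.

Consider a round $t$ of the target $j$-block that follows the target $(j-1)$-block. The terms $l\le2j$ of (5) preserve $\sum_{v\le2j}m_v\xi(v)$. For $l>2j$ we use $E_l\xi-\xi\ge-\xi$. By Lemma 1(b), the floor terms at $v\le2j-1$ vanish in both processes. The floor term at the sink reduces $\xi(2j)$ by at most $\chi_t\kappa_{2j}\xi(2j)$. Therefore
$$\sum_{v\le2j}m_v\xi_t(v)\ge\Big(1-\sum_{l>2j}\rho_l-\chi_t\kappa_{2j}\Big)\sum_{v\le2j}m_v\xi_{t-1}(v).$$

There are at most $T_j$ such rounds, and at most $r\Gamma^{j-1}$ of them are clipped. By (4), the product of the factors is at least $1-\frac14-\frac14=\frac12$. Applying this for $j=1,\dots,J$ leaves at least $\frac12 4^{-J}10^{-J}2^{-J}=\delta$. ∎

### A.3 Realization on a Simple Graph

**Lemma 3.** *There is a universal constant $C_0\ge2$ with the following property. Suppose that*
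$$K\ge3,\qquad n\ge(C_0r)^J,\qquad nK\ge2^{C_0rJ}.\tag{7}$$
*Then there is a connected simple graph with $\Delta\le5$ and $4n\le N\le(2^{rJ}n)^{C_0}$. Its nodes are partitioned into sets $V_i$, $i\in[r]^J$, with $|V_i|\ge N/(4D)$. There are outputs $F(s)\in\mathcal F_1$ such that, for all $i$ and $s$,*
$$\frac1{|V_i|}\sum_{w\in V_i}\big(F_w(s^{i\to0})-F_w(s^{i\to1})\big)\ge\frac\delta{16}.\tag{8}$$
*Here $s^{i\to b}$ denotes $s$ with bit $i$ set to $b$.*

*Proof.* **Step 1: a bipartite walk.** For each address, take a copy of the states and add *helpers*. A helper $b$ has a set of states $I(b)$, a weight $\rho(b)$ and a floor $\theta(b)$. The helpers are the triples
$$(I_l,\rho_l,0)\ \text{ for }1\le l\le2J,$$
$$(\{v\},\kappa_v,\theta_v)\ \text{ and }\ \Big(\{v\},\,1-\kappa_v-\!\!\sum_{l\ge\max\{v,1\}}\!\!\rho_l,\,0\Big)\ \text{ for each state }v.$$
For each state, the weights of the helpers containing it are positive and sum to one.

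We call the states and helpers of all addresses *types*. Put $c(v,b)=c(b,v)=m_v\rho(b)$ when $v\in I(b)$ and both have the same address, and put $c=0$ otherwise. Let $\pi(a)=\sum_bc(a,b)$ and $P(a,b)=c(a,b)/\pi(a)$. Then $\pi(v)=m_v$, and each address has total $\pi$-mass $2$. Define caps $\psi(v)=2$ on states and $\psi(b)=2-\theta(b)\in[1,2]$ on helpers.

Let $K'$ be the largest even number at most $K-1$, so that $K'\ge K/2$. Start from $u=\psi$ and apply $P$ for $2T$ steps. Replace $u$ by $\min\{u,\psi\}$ at the following times:

- after step $2t-1$, for every clipped round $t$;
- after every step divisible by $K'$, and after the last step.

We call this the *ideal evolution*. Capping never changes a value on a state, since $u\le2$. We claim that $2-u$ on the states equals $y_t$ after $2t$ steps. Indeed, step $2t-1$ sets $2-u(b)$ to the mean of $y_{t-1}$ on $I(b)$. A clipped round raises this to at least $\theta(b)$, and zero floors have no effect because $y\ge0$. Step $2t$ averages with the weights $\rho(b)$, which gives (5).

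An additional capping can only lower each coordinate of $u$. Successive cappings are at most $K-1$ steps apart, and their number is at most $L'=\Gamma^J+1+4T/K$. By (3) and (7), for large enough $C_0$,
$$128L'/\delta\le n.\tag{9}$$

**Step 2: an unweighted graph.** There are $D(8J+3)$ types, and every helper weight is at least $1/(gT)$. So some $S\le2^{O(rJ)}$ bounds both the number of types and $1/\min_a\pi(a)$.

Put $\nu_a=\pi(a)\psi(a)^2$ and $R=\lceil C_1nS^2T/\delta\rceil$, where $C_1$ is a large universal constant. Define
$$N_a=\lceil R\nu_a\rceil,\qquad e_{ab}=1+\Big\lfloor\frac{R\,c(a,b)}{\nu_a\nu_b}\Big\rfloor\ \ (a\ne b),\qquad e_{aa}=0,\qquad Z=\max_{a,b}e_{ab}.$$
The nodes are the triples $(a,h,z)$ with $h\in[N_a]$ and $z\in\mathbb Z/Z\mathbb Z$. Join $(a,h,z)$ to $(b,h',z')$ when $z+z'\in\{0,\dots,e_{ab}-1\}$ modulo $Z$.

Every node of type $a$ has exactly $e_{ab}N_b$ neighbours of type $b$. For large $C_1$, some pair has $e_{ab}\ge2$. The nodes of those two types form a connected subgraph, and every other node has a neighbour in it. Thus the graph is connected.

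Let $V_i$ consist of the nodes whose type has address $i$. Since $R\nu_a\ge1$, we have $4RZ\le|V_i|\le16RZ$. Together with $Z\le1+RS$, this gives the stated bounds on $N$ and $|V_i|$.

Using $c(a,b)\le\nu_a$ and $1/S\le\nu_b\le4$, we obtain
$$e_{ab}N_b=\frac{R^2c(a,b)}{\nu_a}+O(RS),\qquad \hat d_a=\frac{R^2}{\psi(a)^2}\big(1+O(S^2/R)\big),$$
with universal implied constants. In particular, $\Delta\le5$.

Vectors that are constant on each type remain so under (2). In the coordinates $u(a)=\psi(a)x(a)$, the matrix $\tilde A$ acts on them as
$$\hat P(a,b)=\frac{\psi(a)}{\psi(b)}\cdot\frac{e_{ab}N_b+\mathbf 1\{a=b\}}{\sqrt{\hat d_a\hat d_b}}=\big(1+O(S^2/R)\big)\big(P(a,b)+O(S/R)\big).$$
For large $C_1$, it follows that $\|\hat P-P\|_{\infty\to\infty}\le\eta:=\delta/(512T)$.

**Step 3: the network.** Let the exponents $k_l$ be the gaps between successive cappings, starting from step zero. By (9) there are at most $L$ of them. We fill the initial layers with $k_l=0$, which leaves $\mathbf 1$ unchanged. Let $F(s)$ be the output.

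In the coordinates $u$, the input is $\psi$ and a layer is
$$u\mapsto\min\{(1-\alpha)\hat P^ku+\alpha\psi,\ \psi\}.$$
We have $0\le u\le2$ and $\|\hat P^k-P^k\|_{\infty\to\infty}\le(1+\eta)^k-1\le2k\eta$. So this layer differs from the ideal one by at most $4k\eta+2\alpha$. Ideal layers are nonexpansive, so by (9) the total error is at most $8T\eta+2\alpha L'\le\delta/32$. Since $\psi\ge1$, the same bound holds for $x=u/\psi$.

In the ideal evolution, switching $s_i$ from $0$ to $1$ increases no coordinate. A state $v$ of address $i$ has at least $4RZm_v$ nodes, and $x=u/2$ on them. By Lemma 2, the sum of $x$ over $V_i$ falls by at least $2RZ\delta\ge|V_i|\delta/8$. Subtracting the two approximation errors gives (8). ∎

### A.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Assume (7) and take the graph of Lemma 3. Let $\epsilon\in\{0,\pm1\}^N$ be exchangeable, with independent uniform signs given its support. Suppose that $\mathbb E\epsilon_w^2=\beta$ and $\mathbb E\epsilon_w^2\epsilon_{w'}^2\le\beta^2$ for $w\ne w'$.

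Put $\Sigma_i=\sum_{w\in V_i}\epsilon_w$. Choose $s_i=0$ if $\Sigma_i>0$ and $s_i=1$ if $\Sigma_i<0$, and break ties by independent fair coins. The bits other than $s_i$ are then uniform and independent of $(\epsilon|_{V_i},s_i)$. For $w\in V_i$, write
$$F_w(s)=F_w(s^{i\to1})+\mathbf 1\{s_i=0\}\big(F_w(s^{i\to0})-F_w(s^{i\to1})\big).$$
We have $\mathbb E\epsilon_w=0$, and exchangeability gives $\mathbb E[\epsilon_w\mathbf 1\{s_i=0\}]=\mathbb E|\Sigma_i|/(2|V_i|)$. Hence (8) yields
$$\mathbb E\sup_{f\in\mathcal F_1}\langle\epsilon,f\rangle\ge\mathbb E\langle\epsilon,F(s)\rangle\ge\frac\delta{32}\sum_i\mathbb E|\Sigma_i|.$$

Let $b_i=\mathbb E\Sigma_i^2\ge\beta N/(4D)$. Then $\mathbb E\Sigma_i^4\le b_i+3b_i^2$, so Hölder's inequality gives
$$\mathbb E|\Sigma_i|\ge\frac{b_i^{3/2}}{(b_i+3b_i^2)^{1/2}}\ge\tfrac12\min\{b_i,\sqrt{b_i}\}.$$
Consequently
$$\mathbb E\sup_{f\in\mathcal F_1}\langle\epsilon,f\rangle\ge\frac\delta{256}\min\big\{\beta N,\sqrt{\beta ND}\big\}.\tag{10}$$

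For the Rademacher complexity, $\beta N=2/Q$. This is at least $D$, because $M,U\ge2n$ and $n\ge D$. Therefore
$$\mathcal R(\mathcal F_1,p_0)\ge2^{-9}\big(\sqrt r/80\big)^J\sqrt Q.$$

For the generalization gap, let $\epsilon_w$ be the label $Y_w$ on training nodes and zero elsewhere. The assumptions on $\epsilon$ hold with $\beta N=M\ge D$. Since outputs lie in $[0,1]$, the hinge loss is $1-Y_wf_w$. The minimal training loss is $1-\sup_f\langle\epsilon,f\rangle/M$, and the expected test loss is $1$. By (10), the expected gap is at least $2^{-9}(\sqrt r/80)^J/\sqrt M$.

It remains to choose $r$ and $J$.

(i) Take $r=160^2$ and $J=\lfloor\log_2n/(C_0r)\rfloor$. Then $n\ge2^{C_0rJ}\ge(C_0r)^J$, so (7) holds for every $K\ge3$. Also $(\sqrt r/80)^J=2^J\ge n^{\gamma_0}/2$, where $\gamma_0=1/(C_0r)$.

(ii) Fix $r$ so large that $\sqrt r/80\ge(C_0r)^{1/2-\varepsilon}$, and take $J=\lfloor\log n/\log(C_0r)\rfloor$. Since $2^{rJ}\le n^r$, condition (7) holds for $K\ge n^{C_0r}$. Also $(\sqrt r/80)^J\ge(n/(C_0r))^{1/2-\varepsilon}$.

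(iii) Take $J=1$ and $r=\lfloor n/C_0\rfloor$. Then (7) holds for $K\ge2^n$, and $\sqrt r/80$ is of order $\sqrt n$.

In each case the parameters are admissible for large $n$, and Lemma 3 gives the stated number of nodes. ∎

*Proof of Corollary 1.* Put $\beta=(1-\alpha)/L$ and use one channel with
$$W^{(0)}=\beta,\qquad W^{(1)}=1/\beta,\qquad W^{(l)}=1/(1-\alpha+\alpha\beta)\quad(l\ge2).$$
Set $B^{(l)}=W^{(l)}$, so that $\Lambda_l=1$ for all $l\ge1$. With the identity filter in the first layer, $H^{(1)}=\mathbf 1$. The remaining $L-1$ layers are exactly (2), with residual weight $\alpha\beta/(1-\alpha+\alpha\beta)\le1/L$. Theorem 1 applies with $n=L-1$. ∎

## Appendix B: Proof of the Upper Bound

Call a random vector $\zeta\in\mathbb R^N$ with finite exponential moments *admissible* if it has two properties:

1. Its law is invariant under changing the sign of any coordinate.
2. It is the term $\zeta_0$ of a sequence $\zeta_k=\zeta(\omega_k)$, where $(\omega_k)_{k\in\mathbb Z}$ is a stationary reversible Markov chain and $\mathbb E[\zeta_1\mid\omega_0]=\tilde A\zeta_0$.

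For $\lambda>0$ and bounded $V\subset\mathbb R^N$, put
$$\Psi(V)=\log\mathbb E\exp\Big(\lambda\sup_{x\in V}\langle\zeta,x\rangle\Big).$$

**Lemma 4.** *If $\zeta$ is admissible, then $\Psi\big(\bigcup_{k<K}\pm\tilde A^kV\big)\le\Psi(V)+\log16$.*

*Proof.* We use Rota's argument. Let $h(z)=\lambda\sup_{x\in V}\langle z,x\rangle$, which is convex. By reversibility and the Markov property,
$$\tilde A^k\zeta_k=\mathbb E[\zeta_0\mid\omega_k,\omega_{k+1},\dots].$$
Thus $\exp(h(\tilde A^k\zeta_k)/2)$ is a nonnegative reverse submartingale. For $b\in\{0,1\}$ we also have $\tilde A^{2k+b}\zeta_{-b}=\mathbb E[\tilde A^k\zeta_k\mid\omega_{-b}]$. Jensen's inequality and Doob's $L^2$ maximal inequality give
$$\mathbb E\max_{k<K}e^{h(\tilde A^{2k+b}\zeta)}\le\mathbb E\max_{k<K}e^{h(\tilde A^k\zeta_k)}\le4\,\mathbb Ee^{h(\zeta)}.$$
Sum over the two values of $b$ and the two signs, and use the symmetry of $\tilde A$. ∎

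*Proof of Theorem 2.* We use the contraction inequality of Ledoux and Talagrand (1991, Eq. (4.20)). For independent uniform signs $\eta_v$, 1-Lipschitz functions $\varphi_v$ vanishing at zero, and a convex increasing $\Phi$, it states that
$$\mathbb E\,\Phi\Big(\sup_{x\in V}\sum_v\eta_v\varphi_v(x_v)\Big)\le\mathbb E\,\Phi\Big(\sup_{x\in V}\sum_v\eta_vx_v\Big).$$
Conditioning on $(|\zeta_v|)_v$ and rescaling the coordinates shows that such coordinatewise maps do not increase $\Psi$. Convex hulls leave $\Psi$ unchanged. Hölder's inequality gives $\Psi(aV+(1-a)V')\le a\Psi(V)+(1-a)\Psi(V')$ for $a\in[0,1]$.

Let $\mathcal H_l$ be the set of all possible columns of $H^{(l)}/\Lambda_l$, and let $\sigma_l(t)=\sigma(\Lambda_lt)/\Lambda_l$. By (1),
$$\mathcal H_l\subset\sigma_l\Big(a_l\operatorname{conv}\bigcup_{k<K}\pm\tilde A^k\mathcal H_{l-1}+(1-a_l)\operatorname{conv}(\pm\mathcal H_0)\Big).$$
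Lemma 4 gives $\Psi(\mathcal H_l)\le a_l\Psi(\mathcal H_{l-1})+(1-a_l)\Psi(\mathcal H_0)+\log16$. By induction, $\Psi(\mathcal H_L)\le\Psi(\mathcal H_0)+3\ell_L$.

Suppose that $\mathbb E e^{\lambda\langle\zeta,X_{\cdot c}\rangle}\le e^{\lambda^2s^2/2}$ for all $c$ and $\lambda$. Then $\Psi(\mathcal H_0)\le\log(2q)+\lambda^2s^2/2$. Put $\mathcal E=\log(2q)+3\ell_L$. Jensen's inequality and optimization over $\lambda$ give
$$\mathbb E\sup_{f\in\mathcal F}\langle\zeta,f\rangle\le\Lambda_Ls\sqrt{2\mathcal E}.\tag{11}$$

We apply (11) to two choices of $\zeta$. In both we use a consequence of convexity: for independent symmetric coordinates, the expected supremum is monotone under stochastic domination of their absolute values.

*Gaussian noise.* A standard Gaussian vector is admissible, through the chain $\zeta_{k+1}=\tilde A\zeta_k+(I_N-\tilde A^2)^{1/2}g_k$ with independent standard Gaussian vectors $g_k$. Here $s=\max_c\|X_{\cdot c}\|_2$. Replacing $\epsilon$ by uniform signs and then by Gaussians costs a factor of at most $\sqrt{\pi/2}$. Hence
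$$\mathcal R(\mathcal F,p_0)\le\sqrt\pi\,Q\Lambda_L\sqrt{\mathcal E}\,\max_c\|X_{\cdot c}\|_2 .$$
This proves the first bound. If $p_0>1/8$, then $Q\sqrt N\le\sqrt{8Q}$, and the second bound follows as well.

*Sampled noise.* Now let $p_0\le1/8$. Draw $m$ independent nodes $v_j$ with probabilities proportional to $\hat d_v$, and independent signs $\eta_j$. With $\mathbf e_v$ the standard basis vectors, put
$$\zeta=\sum_{j=1}^m\eta_j\,\mathbf e_{v_j}\big/\sqrt{\hat d_{v_j}}.$$
Keep the signs fixed and move each $v_j$ independently by the reversible walk $\hat D^{-1}(A+I_N)$. One step sends $\mathbf e_v/\sqrt{\hat d_v}$ to $\tilde A\mathbf e_v/\sqrt{\hat d_v}$ in expectation, so $\zeta$ is admissible. Thus (11) holds with $s=\max_{v,c}|X_{vc}|\sqrt{m/\hat d_{\min}}$.

Next let $m$ be Poisson with mean $4p_0\sum_v\hat d_v/\hat d_{\min}\le4\Delta/Q$. The coordinates of $\zeta$ are then independent and symmetric. Each node is drawn an odd number of times with probability at least $(1-e^{-8p_0})/2\ge2p_0$. So $\sqrt{\hat d_{\max}}\,|\zeta_v|$ stochastically dominates $|\epsilon_v|$. Applying (11) conditionally on $m$ and using $\mathbb E\sqrt m\le\sqrt{4\Delta/Q}$, we obtain
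$$\mathcal R(\mathcal F,p_0)\le\sqrt8\,\Delta\Lambda_L\sqrt{Q\mathcal E}\,\max_{v,c}|X_{vc}| .$$
This proves the second bound. ∎
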